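# The Round–Communication Trade-off for r-Gather with Given Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for $r$-gather clustering often choose $k$ centers and then re-assign points until every center has at least $r$ of them. In MapReduce, a maximum flow on the cluster counts does this within a factor 3 of the best radius for those centers. We determine the cost of improving this factor when the centers are given and the servers communicate through a coordinator.

For fixed $t\ge1$ and $\delta>0$, any factor below 3 in $t$ exchanges with the coordinator needs $\Omega(r^{(2-\delta)/(t+1)})$ bits. This holds for randomized algorithms with arbitrary messages, two servers and only $O(\log r)$ centers. We also give an algorithm that decides any given radius exactly in $t$ exchanges, using $r^{2/(t+1)}\,\mathrm{poly}(p,k,\log n)$ bits for $n$ points on $p$ servers. So the exponent $2/(t+1)$ is optimal. If clusters of size $(1-\eta)r$ are accepted, the optimal exponent of $1/\eta$ is $2/t$.

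## 1 Introduction

A set of records can be anonymized by publishing one representative for each group of at least $r$ similar records. When the records lie in a metric space and the largest radius of a group is minimized, this is **$r$-gather**. Aggarwal et al. [1] gave a 2-approximation that chooses centers greedily and then assigns the points by maximum flow.

Aghamolaei, Ghodsi and Miri [2] brought this approach to MapReduce. Their flow network has one node for each local cluster, so a server sends only its local centers and their counts. The re-assignment turns a radius $R$ into $3R$. They ask whether the approximation factor or the number of rounds can be improved. We settle this question for the re-assignment step, which is stated in Definition 1.1. We write $[n]=\{1,\dots,n\}$, and logarithms are in base 2.

**Definition 1.1** *In **$r$-assignment**, we are given a set $C$ of $k$ centers and a multiset $P$ of $n\ge kr$ points in a metric space. The goal is a map $\sigma:P\to C$ that gives every center at least $r$ points and minimizes the radius $\max_{x}d(x,\sigma(x))$.*

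We prove that the factor 3 cannot be improved in a constant number of exchanges with $\mathrm{poly}(k,\log n)$ bits, which is the message size used in [2]. With polylogarithmic communication, $\Omega(\log r/\log\log r)$ exchanges are needed. For $r$-gather itself, algorithms that keep the centers of a farthest-first traversal face the same bound for every factor below 4. Table 1 lists the results.

Table 1: Summary of results, for fixed $t,\delta,\gamma$. $\tilde O$ hides a polynomial in $p$, $k$, $\log n$ and the logarithm of the aspect ratio.

| Conditions | Exchanges | App. | Bits | Refs |
|---|---|---|---|---|
| **$r$-assignment:** | | | | |
| flow on counts | 1 | 3 | $O(pk\log n)$ | [2], Lemma 2 |
| lower bound | $t$ | $<3$ | $\Omega(r^{(2-\delta)/(t+1)})$ | Thm. 4 |
| algorithm | $t$ | $1+\gamma$ | $\tilde O(r^{2/(t+1)})$ | Thm. 13 |
| **sizes $(1-\eta)r$:** | | | | |
| lower bound | $t$ | $<3$ | $\Omega(\eta^{-(2-\delta)/t})$ | Thm. 14 |
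| algorithm | $t$ | $1+\gamma$ | $\tilde O(\eta^{-2/t})$ | Thm. 14 |
| **$r$-gather, farthest-first centers:** | | | | |
| lower bound | $t$ | $<4$ | $\Omega(r^{(2-\delta)/(t+1)})$ | Cor. 9 |

Other distributed algorithms for clustering with size constraints lose a constant factor [6, 9], or violate the constraints slightly [10]. Known communication lower bounds for clustering, such as $\Omega(pk)$ [8], do not grow with the cluster size. The closest trade-off we know is by Assadi, Karpov and Zhang [4]. For linear programs with $n$ constraints, they prove that $t$ rounds need about $n^{1/(2t)}$ bits in the plane, and that about $n^{1/t}$ bits suffice with $O(dt)$ rounds in dimension $d$. Their lower bound uses general half-plane constraints and does not concern assignment problems.

Our proof is a reduction from pointer chasing. Such reductions were used for matchings by Guruswami and Onak [11], and for cuts, with geometrically scaled capacities, by Assadi, Chen and Khanna [3]. There a pointer is a vertex, and the bounds are at most quadratic in the number of vertices. Here a pointer is a set of centers on which Hall's condition is tight, so the bound is exponential in $k$ for fixed $t$. Hidden sets at decreasing scales also appear in the query lower bounds of [7] for submodular minimization.

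To obtain the exact exponent, we use the fact that counts of conjunctions can store $N$ bits at relative accuracy about $1/\sqrt N$. This is known from privacy and itemset sketching [12, 13]. We need a version with exact integer counts and balanced loads, and we construct it in Lemma 6.

## 2 Preliminaries

### 2.1 MapReduce with a Coordinator

The points are split among $p\ge2$ servers. All servers know $C$ and $r$. In one **exchange**, each server sends a message to a coordinator, which then replies to each server. After the last exchange, each server outputs $\sigma$ on its own points. The algorithms of [2] follow this pattern, as do the sketch-and-update algorithms studied in [5].

The **cost** of an algorithm is the worst-case total number of bits sent by the servers. Messages are arbitrary self-delimiting strings, and local computation is unrestricted. A randomized algorithm may use shared coins and must succeed with probability at least $2/3$. Our lower bounds allow replies of any length. They do not cover all-to-all communication.

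### 2.2 Types and Flows

Fix a radius $R$. The **type** of a point $x$ is $T(x)=\{c\in C: d(x,c)\le R\}$. An assignment is **admissible** if $\sigma(x)\in T(x)$ for all $x$. For a weighted set of points $X$ and $S\subseteq C$, let $f_X(S)$ be the total weight of the points whose type meets $S$.

The **deficiency** of an assignment for demands $(y_c)_{c\in C}$ is $\sum_c\max(0,y_c-\mathrm{load}(c))$. Unless stated otherwise, all demands are $r$. An instance is **feasible** if it has an admissible assignment of deficiency 0. We use the following standard form of Hall's theorem.

**Lemma 1** *If all types are nonempty, the minimum deficiency of a fractional admissible assignment of $X$ is $\max_{S\subseteq C}\big(\sum_{c\in S}y_c-f_X(S)\big)$. For unit weights and integer demands, an integral assignment attains it.*

For given centers, the flow step of [2] takes the following form.

**Lemma 2** *$r$-assignment has a 3-approximation with one exchange and cost $O(pk\log n)$.*

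**Proof.** For each center $c$, each server reports how many of its points have $c$ as their nearest center. Allow these points to go to any $c'$ with $d(c,c')\le\lambda$. The coordinator uses maximum flow to find the least feasible $\lambda$, and tells the servers how many points to move.

Let $R^*$ be the optimal radius. Every point is within $R^*$ of both its nearest center and its optimal center. So $\lambda\le2R^*$, and the radius is at most $R^*+\lambda\le3R^*$. □

### 2.3 Pointer Chasing

Let $N$ be even. Alice has $g_A:[N]\to[N]$ and Bob has $g_B:[N]\to[N]$. Let $z_0=1$. Let $z_i=g_A(z_{i-1})$ for odd $i$, and $z_i=g_B(z_{i-1})$ for even $i>0$. The next theorem is due to Mao, Yang and Zhang [14, Theorem 1.2], who improved on [15, 16].

**Theorem 3** *There is a constant $c_0>0$ with the following property for every $t\ge1$. Suppose a deterministic protocol has $t+1$ alternating messages, the first sent by Alice. If its output, which is a function of the transcript, equals $z_{t+2}\bmod 2$ with probability at least $2/3$ over uniform $g_A,g_B$, then it uses at least $c_0N/t$ bits.*

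## 3 Lower Bound

**Theorem 4** *For each $\delta\in(0,1)$ there are constants $c_\delta,K_\delta>0$ such that the following holds for all $t\ge1$, $r\ge2$ and $p\ge2$. Suppose a randomized algorithm with $t$ exchanges approximates $r$-assignment within a factor below 3 on all instances in $\ell_\infty^k$ with $k\le K_\delta\log r$ centers and $n=kr$ points. Then its cost is at least*

$$\frac{c_\delta}{t}\,r^{(2-\delta)/(t+1)}-\log r-1.\tag{1}$$

*The same bound holds if the coordinator only has to distinguish optimal radius 1 from optimal radius 3.*

We describe points by their types. Place center $c$ at $2e_c$, where $e_c$ is a unit vector of $\ell_\infty^k$. A point of type $T$ has coordinate $+1$ on $T$ and $-1$ elsewhere. Its distance to $c$ is 1 if $c\in T$, and 3 otherwise. So every assignment of radius below 3 is admissible.

### 3.1 Gadgets

Let $h\ge2$ be even and let $s\ge1$. Put

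$$\Sigma=\mathbb F_2^h,\qquad q=2^h,\qquad N=q^s,\qquad \mu=q\,2^s\sqrt N=qN^{1/2+1/h}.$$

Since $h$ is even, $\sqrt N$ is an integer. We identify $[N]$ with $\Sigma^s$ so that the parity of a pointer $a=(a_1,\dots,a_s)$ is the first bit of $a_1$.

A **layer** is a set of $sq$ centers indexed by $[s]\times\Sigma$. In a layer $L$, a pointer $a$ selects the $s$ centers $L(a)=\{(j,a_j):j\in[s]\}$.

A gadget joins two layers. If the centers of $L(a)$ take every point they can reach, the remaining points leave exactly the centers of $L'(\varphi(a))$ short.

**Definition 3.1** *Let $L,L'$ be disjoint layers and let $\varphi:\Sigma^s\to\Sigma^s$. Consider a multiset of points with nonempty types in $L\cup L'$, each containing at most one center of $L'$. Call a point **$a$-free** if its type misses $L(a)$. The multiset is a **$(w',\beta,w)$-gadget** for $\varphi$ if, for every $a$:*

1. *For $c\in L'$, the number of $a$-free points whose type contains $c$ is $\beta$ if $c\in L'(\varphi(a))$, and $\beta+w$ otherwise.*
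2. *The points that are not $a$-free have an admissible assignment to $L(a)$ that gives each of these centers exactly $w'$ points.*

For fixed $a$, the **pattern** of a point is the vector $e\in\{0,1\}^s$ with $e_j=1$ exactly when its type contains $(j,a_j)\in L$. Let $|e|$ be the number of ones in $e$.

To prove property 2, it suffices to check that $sw'$ points have a nonzero pattern, and that the number of points with pattern $e$ depends only on $|e|$. Indeed, split each such point equally among the centers of $L(a)$ in its type. By symmetry, every center of $L(a)$ gets load $w'$. Lemma 1 then gives an integral assignment.

**Lemma 5** *For every $\varphi$ and every integer $w\ge1$, there is a $((q-1)Nw,\,0,\,w)$-gadget.*

**Proof.** For each $b\in\Sigma^s$ and each $c\in L'\setminus L'(\varphi(b))$, take $w$ points of type $(L\setminus L(b))\cup\{c\}$. Add $s(q-1)w$ points of type $L$.

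The $a$-free points are exactly those made for $b=a$, which gives property 1. The other points number $(N-1)s(q-1)w+s(q-1)w=s(q-1)Nw$. Each $b$ contributes equally many points, and $(q-1)^{|e|}$ choices of $b$ give pattern $e$. The added points have the all-ones pattern. So property 2 holds. □

This gadget multiplies the weight by about $N$. The next one multiplies it by only about $\sqrt N$ when $h$ is large.

**Lemma 6** *Let $w$ be a positive multiple of $N$. Put $\beta=\sqrt N\,w$ and $w'=q(2^s-1)\beta-(q-1)w$. Then every $\varphi$ has a $(w',\beta,w)$-gadget. Moreover, $w'$ is a positive multiple of $w$, and $\max(w',\beta+w)\le\mu w$.*

**Proof.** The last sentence follows from the definitions. For $c\in L'$, let $F_c(a)=0$ if $c\in L'(\varphi(a))$, and $F_c(a)=w$ otherwise. Its Fourier expansion over $\Sigma^s=\mathbb F_2^{hs}$ is

$$F_c(a)=\sum_{u}\hat F_c(u)(-1)^{u\cdot a},\qquad \hat F_c(u)=\frac1N\sum_aF_c(a)(-1)^{u\cdot a}.$$

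The coefficients are integers because $N$ divides $w$. Parseval's identity gives $\sum_u\hat F_c(u)^2\le w^2$, so $\sum_u|\hat F_c(u)|\le\beta$ by Cauchy–Schwarz. Choose integers $\lambda_c(u)\ge|\hat F_c(u)|$ with $\sum_u\lambda_c(u)=\beta$.

For each $c\in L'$, $u\in\Sigma^s$ and $b\in\{0,1\}^s$, take $\lambda_c(u)+(-1)^{|b|}\hat F_c(u)$ points of type

$$\{c\}\cup\{(j,y)\in L:\ u_j\cdot y\ne b_j\}.$$

These multiplicities are nonnegative integers.

Fix $a$. The pattern of such a point is given by $e_j=b_j+u_j\cdot a_j \bmod 2$. So for each $u$ and $e$, exactly one $b$ gives pattern $e$, and it satisfies $(-1)^{|b|}=(-1)^{|e|}(-1)^{u\cdot a}$. The number of points with pattern $e$ whose type contains $c$ is therefore

$$\sum_u\Big(\lambda_c(u)+(-1)^{|e|}(-1)^{u\cdot a}\hat F_c(u)\Big)=\beta+(-1)^{|e|}F_c(a).\tag{2}$$

Taking $e=0$ gives property 1.

The count (2) depends on $e$ only through $|e|$. Also, $\sum_{e\ne0}(-1)^{|e|}=-1$ and $\sum_cF_c(a)=s(q-1)w$. Summing (2) over all $c$ and all $e\neq0$ gives $sq(2^s-1)\beta-s(q-1)w=sw'$. So property 2 holds. □

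### 3.2 The Instance

We are given a pointer $a^1$ and maps $\varphi_1,\dots,\varphi_t$. Let $a^{\ell+1}=\varphi_\ell(a^\ell)$. The centers form $t+1$ layers $L_1,\dots,L_{t+1}$, so $k=(t+1)sq$.

Fix an integer $w\ge1$, and put $w_{t+1}=w$ and $\beta_1=0$. The points are:

- **Gadgets.** For $\ell=t,\dots,1$, a $(w_\ell,\beta_{\ell+1},w_{\ell+1})$-gadget $G_\ell$ for $\varphi_\ell$ on the layers $L_\ell,L_{\ell+1}$. We use Lemma 5 for $\ell=t$. Then $N$ divides $w_t$, and we use Lemma 6 for all $\ell<t$.
- **Start points.** For each $c\in L_1\setminus L_1(a^1)$, $w_1$ points of type $\{c\}$.
- **Probes.** For each $j\in[s]$, $w$ points of type $\{j\}\times\Sigma\subseteq L_{t+1}$.
- **Padding.** For each $\ell$ and each $c\in L_\ell$, $r-\beta_\ell-w_\ell$ points of type $\{c\}$.

The numbers $w_\ell$ and $\beta_\ell$ do not depend on $a^1$ or on the maps. By Lemmas 5 and 6, $\beta_\ell+w_\ell\le qN\mu^{t-1}w$ for all $\ell$. So the padding is well defined whenever

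$$r\ge w\,q^tN^{\theta},\qquad\text{where }\theta=(t+1)\Big(\frac12+\frac1h\Big).\tag{3}$$

Let $P$ be the resulting multiset, and let $S^*=\bigcup_\ell L_\ell(a^\ell)$.

**Lemma 7** *Some admissible assignment gives every center exactly $r$ points, so $n=kr$. Also, $f_P(S^*)=r|S^*|$.*

**Proof.** Assign padding and start points to their only center. Assign each probe to the center of $L_{t+1}(a^{t+1})$ in its type. In $G_\ell$, assign the points that are not $a^\ell$-free to $L_\ell(a^\ell)$, using property 2. In both gadgets, every $a^\ell$-free point has a center of $L_{\ell+1}$ in its type. Assign it to that center.

Apart from padding, a center of $L_\ell\setminus S^*$ receives $\beta_\ell+w_\ell$ points. They are free points of $G_{\ell-1}$, or start points if $\ell=1$. A center of $L_\ell\cap S^*$ receives $\beta_\ell$ free points. It also receives $w_\ell$ points from $G_\ell$, or from the probes if $\ell=t+1$. So all loads equal $r$.

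In this assignment, every point whose type meets $S^*$ goes to $S^*$. Hence there are exactly $r|S^*|$ such points. □

**Lemma 8** *Suppose that on each of these instances, an algorithm with $t$ exchanges outputs, with probability at least $2/3$, an admissible assignment that gives $S^*$ more than $r|S^*|-w/2$ points. Then its cost is at least $c_0N/t-\log N-1$.*

**Proof.** By Lemma 7, fewer than $w/2$ points whose type meets $S^*$ are assigned outside $S^*$. So for each $j$, a majority of the probes with index $j$ go to $(j,a^{t+1}_j)$. The output on the probes therefore determines $a^{t+1}$.

Given $g_A$ and $g_B$, let $a^1=z_2$. Let $\varphi_\ell=g_A$ for odd $\ell$ and $\varphi_\ell=g_B$ for even $\ell$. Then $a^{t+1}=z_{t+2}$.

Alice builds the odd gadgets and the padding. Bob builds the even gadgets and the start points. The probes go to Bob if $t$ is odd, and to Alice otherwise. Each player spreads their points evenly over about half of the servers. Both players simulate the coordinator.

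In message 1, Alice sends $z_1$ and her servers' messages for exchange 1. Bob now knows $a^1=g_B(z_1)$ and can complete his input. For $2\le i\le t$, the sender of message $i$ knows the other side's messages up to exchange $i-1$. This player can therefore compute their own messages up to exchange $i$, and sends those for exchanges $i-1$ and $i$.

The receiver of message $t$ can now finish all $t$ exchanges. This player holds the probes, and announces the parity of $a^{t+1}$ in message $t+1$.

The protocol uses at most $\log N+1$ bits more than the algorithm. By averaging, we can fix the coins so that it is correct on at least $2/3$ of the inputs. Theorem 3 gives the bound. □

### 3.3 Analysis

**Proof of Theorem 4.** Choose an even $h\ge2$ with $4/(h+2)\le\delta/2$. Then

$$\frac{2-\delta/2}{t+1}\le\frac1\theta\le1\qquad\text{and}\qquad \frac t\theta\le2.$$

Let $K_\delta=q$ and $w=2\lceil q\log r\rceil+1$. There is a constant $c_1\in(0,1]$, depending only on $\delta$, with $r/w\ge c_1r^{1-\delta/4}$ for all $r\ge2$. Hence

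$$(r/w)^{1/\theta}\ge c_1r^{(2-\delta)/(t+1)}.$$

Set $c_\delta=\min(1,c_0)\,c_1/q^3$. If (3) fails for $s=1$, then $(r/w)^{1/\theta}<q^3$. In that case (1) is negative and there is nothing to prove.

Otherwise, take the largest $s$ satisfying (3). Since (3) fails for $s+1$, we have $N>(r/w)^{1/\theta}/q^3$. Also, (3) gives $N\le r$ and $(t+1)s\le hs\theta\le\log r$. So $k\le q\log r$, and $w>2k$.

By Lemma 7, the optimal radius is 1. A solution of radius below 3 is admissible and gives $S^*$ at least $r|S^*|$ points. Lemma 8 now gives (1).

For the last claim, restrict the type of the probes with index 1 to those centers $(1,y)$ where the first bit of $y$ is 0. If $a^{t+1}$ is even, the assignment of Lemma 7 remains admissible, so the optimum is 1. If it is odd, then $f_P(S^*)=r|S^*|-w$, so the optimum is 3. The simulation of Lemma 8 applies, with the coordinator's answer as the last message. □

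### 3.4 Consequences

Since $n=kr$, requiring at least $r$ points per center is the same as allowing at most $r$. So Theorem 4 also holds for capacitated and balanced assignment. It extends to $(r,\epsilon)$-gather with given centers as well: add remote points until their number equals the outlier budget.

The next corollary compares against the $r$-gather optimum, where centers can be any input points. It concerns the centers found by farthest-first traversal, called GMM in [2].

**Corollary 9** *Let $\alpha<4$. There are metric instances of $(r+2)$-gather, with an optimal solution of $k=O(\log r)$ clusters, and a set $C$ formed by the first $k$ points of a farthest-first traversal, such that:*

- *the centers $C$ admit a 2-approximate solution;*
- *any algorithm with $t$ exchanges that finds an $\alpha$-approximate solution with center set $C$ has cost at least (1), even if $C$ is given.*

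**Proof.** Choose $\xi\in(0,1)$ with $\alpha<4-3\xi$, and take the typed points from the proof of Theorem 4. Add each center $c$, and a hub $o_c$ for it, as input points. Use the shortest-path metric of the graph with these edges:

- $c$ to $o_c$, of length 1;
- $x$ to $o_c$ for each $c\in T(x)$, of length $1-\xi$;
- every hub to every other hub, of length $2-2\xi$.

Distances depend only on types, so each player can still build their own points.

Two centers are at distance $4-2\xi$, and all other distances are smaller. So a farthest-first traversal started at a center picks $C$ first. Also, $d(x,c)=2-\xi$ if $c\in T(x)$, and $d(x,c)=4-3\xi$ otherwise.

Add $c$ and $o_c$ to the cluster of $c$ in Lemma 7. These clusters have radius 1 around the hubs and radius $2-\xi$ around $C$. Radius 1 is optimal, since no other point is closer than 1 to a center.

A solution on $C$ of radius below $4-3\xi$ is admissible on the typed points and assigns each center to itself. There are only $k$ hubs, so $S^*$ receives at least $r|S^*|-k$ typed points. Since $k<w/2$, Lemma 8 applies. □

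**Corollary 10** *A bipartite graph has $k=O(\log r)$ vertices of demand $r$ on one side and $kr$ vertices of demand 1 on the other. A randomized streaming algorithm with $\mathrm{polylog}(r)$ memory needs $\Omega(\log r/\log\log r)$ passes to decide whether it has a perfect $b$-matching.*

**Proof.** For $\pi$ passes, use the decision instances of Theorem 4 with $t=2\pi-1$, and stream Alice's points before Bob's. The players pass the memory $t$ times, with $z_1$ added to the first message. Then Bob announces the answer. As in Lemma 8, $t$ times the memory is at least (1), which gives the claim. □

## 4 r-Assignment in MapReduce

Algorithm 1 decides a radius $R$ exactly and matches the exponent of Theorem 4. It maintains an admissible assignment. In each exchange, the servers mark a set of points that is large enough to repair the assignment, and send a sample of it.

For a parameter $\rho\ge1$, put

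$$B=\lceil16p^2k^5\rho^2\rceil,\qquad \Delta_j=\frac{kr}{\rho^j}+2pk.$$

A **good sample** of a set $X$ is a multiset $Y$ of $B$ of its points, each of weight $|X|/B$, with

$$|f_Y(S)-f_X(S)|\le|X|\sqrt{k/B}\quad\text{for all }S\subseteq C.$$

For $X=\emptyset$ we take $Y=\emptyset$. By Hoeffding's inequality, $B$ independent uniform points fail to be good with probability at most $2^k\cdot2e^{-2k}<1$. So a good sample exists, and a server can find one by exhaustive search.

**Algorithm 1** Exact Decider

```
Input: points P_i for i ∈ [p], centers C, radius R, parameters t, ρ
Output: an assignment σ, or FAIL
 1: each server picks any admissible σ (report FAIL if a type is empty)
 2: for j = 0, ..., t−1 do
      ▷ parallel in all servers
 3:   clear all marks
 4:   for each ordered pair c ≠ c', mark ⌊Δ_j⌋ points x ∈ P_i with
      σ(x) = c and c' ∈ T(x), or all such points if there are fewer
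 5:   X_i = the marked points
 6:   if j < t−1 then Y_i = a good sample of X_i, E = Δ_j/(4pρ)
 7:   else Y_i = X_i, E = 0
 8:   send |X_i|, the types in Y_i, and the loads of the unmarked points
      ▷ in the coordinator
 9:   keeping the unmarked points fixed, find a fractional admissible
      assignment of all Y_i with minimum deficiency (integral if E = 0)
10:   if its deficiency exceeds pE then return FAIL
11:   send server i the loads y^i contributed by Y_i, rounded down
      ▷ parallel in all servers
12:   re-assign X_i admissibly, with minimum deficiency for demands y^i
13: end for
14: return σ
```

### 4.1 Analysis

**Lemma 11** *Suppose the instance is feasible and $\sigma$ has deficiency at most $\Delta_j$. Then the instance stays feasible when the type of each unmarked point $x$ is replaced by $\{\sigma(x)\}$.*

**Proof.** Let $D=\lfloor\Delta_j\rfloor$. The deficiency is an integer, so it is at most $D$. Suppose that fewer than $r|S|$ of the new types meet some set $S$.

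At least $r|S|-D$ points have $\sigma(x)\in S$, and their new types meet $S$. So fewer than $D$ marked points have $\sigma(x)\notin S$ and a type meeting $S$. Hence no server reached the quota of line 4 for a pair $c\notin S$, $c'\in S$, and all points eligible for such pairs were marked.

The old and new types therefore meet $S$ for the same points. This contradicts feasibility. The claim follows from Lemma 1. □

**Lemma 12** *If iteration $j$ does not fail, the new assignment has deficiency at most $\Delta_{j+1}$ when line 6 is used, and deficiency 0 when line 7 is used. On a feasible instance, no iteration fails.*

**Proof.** We have $|X_i|\le k^2\Delta_j$ and $\sqrt{k/B}\le1/(4pk^2\rho)$. So in both cases $|f_{Y_i}(S)-f_{X_i}(S)|\le E$ for all $S$. It follows that

$$\sum_{c\in S}y^i_c\le f_{Y_i}(S)\le f_{X_i}(S)+E.$$

By Lemma 1, server $i$ misses its demands by at most $E$ in total.

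The coordinator's deficiency is at most $pE$, and rounding down loses at most $pk$. So the new deficiency is at most

$$2pE+pk\le\frac{\Delta_j}{2\rho}+pk\le\Delta_{j+1}.$$

When line 7 is used, $E=0$ and the loads are integers, so the new deficiency is 0.

The initial deficiency is at most $kr\le\Delta_0$. So on a feasible instance, Lemma 11 applies in every iteration. Replacing each $X_i$ by $Y_i$ lowers the weight that can reach any set $S$ by at most $pE$. By Lemma 1, the coordinator's deficiency is at most $pE$. □

**Theorem 13** *With $\rho=r^{1/(t+1)}$, Algorithm 1 finds an $r$-assignment of radius at most $R$ if one exists, and returns FAIL otherwise. It is deterministic and uses $t$ exchanges. Every message has $O(p^2k^6r^{2/(t+1)}+k\log n)$ bits.*

**Proof.** Correctness follows from Lemma 12. In the last iteration, $\Delta_{t-1}=k\rho^2+2pk\le3pk\rho^2$, so $|X_i|\le B$. Every message therefore holds at most $B$ types of $k$ bits each, and $O(k)$ counts. □

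Suppose the nonzero distances lie in a known range $[1,\Phi]$. Run the algorithm in parallel for $R=0$ and for the powers of $1+\gamma$ up to $(1+\gamma)\Phi$. The coordinator selects the least radius that does not fail. This gives a $(1+\gamma)$-approximation in the same $t$ exchanges.

For $t=\lceil\log r/\log\log r\rceil$ we have $r^{2/(t+1)}\le\log^2r$. So if $p$, $k$, $\log n$ and $\log\Phi$ are allowed to be polylogarithmic in $r$, then $\Theta(\log r/\log\log r)$ exchanges are necessary and sufficient to beat the factor 3 at polylogarithmic cost.

## 5 Relaxed Cluster Sizes

We now accept clusters with at least $(1-\eta)r$ points. The radius is still compared with that of the optimal $r$-assignment.

**Theorem 14** *Fix $t\ge1$ and $\delta,\gamma\in(0,1)$, and consider algorithms with $t$ exchanges.*

1. *As $\eta\to0$, any factor below 3 has cost $\Omega(\eta^{-(2-\delta)/t})$, on instances with $k=O(\log(1/\eta))$ and arbitrarily large $r$.*
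2. *The factor $1+\gamma$ can be achieved with cost $\eta^{-2/t}\,\mathrm{poly}(p,k,\log n,\log\Phi)$.*

**Proof.** For part 1, choose an even $h$ with $(1/2+1/h)^{-1}>2-\delta$. Let $s$ be the largest integer with $2\eta k\mu^t<1$, where $k=(t+1)sq$. Then $k=O(\log N)=O(\log(1/\eta))$. Maximality gives $N^{t(1/2+1/h)}\log N=\Omega(1/\eta)$, so $N=\Omega(\eta^{-(2-\delta)/t})$.

Let $w$ be any positive multiple of $N$, and let $r=\mu^tw$. Build the instance of Section 3.2, using Lemma 6 for all $t$ gadgets. Then $\beta_\ell+w_\ell\le r$ for all $\ell$, and the proofs of Lemmas 7 and 8 are unchanged. A relaxed solution of radius below 3 gives $S^*$ at least $r|S^*|-\eta rk$ points, and $\eta rk<w/2$. Lemma 8 gives the bound.

For part 2, first suppose $\eta r<4pk$. Then $r^{2/(t+1)}\le4pk\,\eta^{-2/t}$, so Theorem 13 suffices. Otherwise, run Algorithm 1 with $\rho=(2k/\eta)^{1/t}$, using line 6 in all $t$ iterations. By Lemma 12, it does not fail on a feasible radius. Whenever it does not fail, its final deficiency is at most $\Delta_t=\eta r/2+2pk\le\eta r$. In both cases, we try the radii in parallel as in Section 4. □

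## 6 Conclusion and Open Problems

A flow on cluster counts assigns points to given centers within a factor 3. With $t$ exchanges, every better factor costs as much as deciding the radius exactly, up to an arbitrarily small loss in the exponent $2/(t+1)$ and factors polynomial in $p$, $k$ and $\log n$.

Our lower bound does not apply to $r$-gather algorithms that may choose their centers freely. Corollary 9 shows that keeping the farthest-first centers is not enough to get below 4 with small messages and a constant number of exchanges.

We did not optimize the factor $p^2k^6$ in Theorem 13, and the best joint dependence on $p$, $k$ and $r$ is open. It is also open whether the same exponent is needed for some constant approximation factor in high-dimensional Euclidean space.
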